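# Lower bounds for MDP representations that evaluate their own policies

Claude

*Autonomous unpublished manuscript*

## Abstract

A state representation of a Markov Decision Process (MDP) determines both a class of policies and a class of value estimates. We ask whether a small representation can evaluate all of its own policies. Ruan et al. (2015) state that the $n$-step bisimulation partition does so with error of order $\gamma^n$. We show that its worst-case error does not decrease with $n$, and we determine that error exactly. We then show that other linear representations cannot repair the guarantee, even on average. We construct deterministic MDPs with $N$ states, rewards in $[-1,1]$, and a number of actions independent of $N$, in which every space of $d$ state features containing the constants has a greedy policy whose value it misses with mean square error at least $\gamma^{2T}(1-d/N-\delta)/(1-\gamma)^2$. Here $\delta>0$ is arbitrary and $T$ depends only on $\delta$. As $\gamma\to1$, this matches the error of a partial lookup table, up to $\delta$. For state-action features that include a bias term per action, five actions suffice to force $\Omega(N)$ features at a small constant normalized error.

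## Introduction

Methods for large MDPs often use one set of features for two purposes: choosing actions, and estimating the value of the resulting policy. It is therefore natural to look for a representation that can evaluate every policy it can express. Closure conditions of this kind are assumed in analyses of actor-critic methods (Zanette, Wainwright, and Brunskill 2021). The requirement is circular, since a feature added to improve the value estimates also creates new policies.

Ruan, Comanici, Panangaden, and Precup (2015) compute bisimulation metrics over a sequence of increasingly fine partitions $B_1,B_2,\dots$. They state that every policy $\pi$ that is constant on the blocks of $B_n$ satisfies
$$\|V^\pi_{B_n}-V^\pi\|_\infty\le\gamma^n\max_a\|\mathcal R^a\|_\infty, \tag{1}$$
where $V^\pi_{B_n}$ is the value computed over the partition. This would resolve the circularity. In a deterministic MDP, $|B_n|$ is bounded in terms of $n$, the number of actions and the number of reward values, whatever the number of states.

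In this paper we show that (1) is false, and that in the worst case no small linear representation has a guarantee of this type. Rewards lie in $[-1,1]$ throughout, and feature spaces contain the constants. We first find the exact replacement for (1) (Theorem 1). We then give a seven-action MDP in which improving on the uniform error guarantee of $B_1$ takes about $N/2$ linear features (Theorem 2). These examples do not affect the convergence theorems of Ruan et al. for the metric.

Our main result concerns the mean square error over uniformly weighted states. This case is harder, because a representation may now give up on some states and spend very different numbers of features on the others. Theorem 3 shows that, in the worst case and for $\gamma$ near 1, $d$ features do essentially no better than storing the values of $d$ states and ignoring the rest. The number of actions depends on $\gamma$ and the tolerance, but not on $N$. Theorem 4 gives a linear lower bound for action values and state-action features, with five actions and stochastic transitions.

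Earlier results address different requirements. The optimal value function is approximated by aggregating states that are close in the bisimulation metric (Ferns, Panangaden, and Precup 2004), and even by aggregations whose size is independent of $N$ (Hutter 2014). Bellemare et al. (2019) seek features for the values of *all* policies. Their target family is fixed, whereas ours shrinks with the representation. The closest result we know is due to Chen and Jiang (2019): for piecewise constant functions, closure under the Bellman optimality operator is equivalent to bisimulation. That result and its approximate version concern partitions and the uniform norm. We know of no earlier lower bound for arbitrary features evaluated only on their own policies.

The proof of Theorem 3 combines two known ideas. One is the rescaling of vectors to radial isotropic position (Barthe 1998; Forster 2002). The other is that an expanding group action also expands subspaces (Lubotzky and Zelmanov 2008; Harrow 2008).

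## Markov Decision Processes

We consider finite MDPs $(S,A,P,R)$ with $N=|S|$, rewards in $[-1,1]$ and discount $\gamma\in(0,1)$. A policy $\pi$ has reward vector $\mathcal R^\pi$, transition operator $\mathcal P^\pi$, value $V^\pi=\sum_{i\ge0}\gamma^i(\mathcal P^\pi)^i\mathcal R^\pi$, and action values $Q^\pi(\cdot,a)=\mathcal R^a+\gamma\mathcal P^aV^\pi$.

Our examples use absorbing states $\bot_z$, for $z\in\{-1,0,1\}$, in which every action has reward $z$. An action **pays $z$ forever** if it has reward $z$ and leads to $\bot_z$.

We write $e$ for the all-ones vector, $J=ee^T$, and $\operatorname{dist}$ for Euclidean distance. We set $\operatorname{sign}0=0$. The variance $\operatorname{Var}(u)$ of a vector is that of a uniformly chosen coordinate.

### Linear value functions and policies

A **representation** is a linear space $\Phi\subseteq\mathbb R^S$ containing $e$. Its restriction to $L\subseteq S$ is $\Phi|_L$. A **$\Phi$-policy** is a deterministic policy for which there are scores $f_a\in\Phi$ such that $\pi(s)$ is the unique maximizer of $f_a(s)$ at every state. When $\Phi$ is spanned by the indicators of a partition, these are exactly the deterministic policies that are constant on blocks.

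Every $\Phi$-policy is a limit of softmax policies with scores in $\Phi$. Since values are continuous in the policy, our lower bounds also hold for the supremum over softmax policies.

For a linear space $\Psi\subseteq\mathbb R^S$, define
$$\operatorname{err}_\infty(V,\Psi)=\min_{f\in\Psi}\|V-f\|_\infty,\qquad \operatorname{mse}(V,\Psi)=\frac1N\operatorname{dist}(V,\Psi)^2 .$$
Lower bounds on these quantities apply to every method whose output lies in $\Psi$.

### Bisimulation partitions

Let $B_0=\{S\}$. Let $B_n$ be the coarsest refinement of $B_{n-1}$ whose span contains $\mathcal R^a$ and $\mathcal P^af$ for all actions $a$ and all $f\in\operatorname{span}B_{n-1}$. These are the partitions produced by the synchronous algorithm of Ruan et al. In a deterministic MDP, two states share a block of $B_n$ exactly when every action sequence yields the same first $n$ rewards from both.

With $\Pi$ denoting averaging over the blocks of $B_n$, the value computed over the partition is
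$$V^\pi_{B_n}=\sum_{i\ge0}\gamma^i(\Pi\mathcal P^\pi)^i\Pi\mathcal R^\pi .$$

## Policy evaluation under iterative refinement

The argument for (1) uses the fact that $\mathcal P^\pi$ maps $\operatorname{span}B_{n-1}$ into $\operatorname{span}B_n$. However, $\mathcal R^\pi$ may already need all of $B_n$, so this fact cannot be iterated. The error is governed by the number of refinements made *after* the policy is fixed.

**Theorem 1.** *Let $1\le m\le n$ and $t=n-m+1$. Every policy $\pi$, possibly randomized, that is constant on the blocks of $B_m$ satisfies*
$$\operatorname{err}_\infty(V^\pi,\operatorname{span}B_n)\le\frac{\gamma^t}{1-\gamma},\qquad \|V^\pi_{B_n}-V^\pi\|_\infty\le\frac{2\gamma^t}{1-\gamma}.$$
*For all $m,n,\gamma$, deterministic three-action MDPs attain the first bound and come arbitrarily close to the second. In particular, for $m=n$ the worst-case errors do not depend on $n$.*

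*Proof.* The span of a partition is closed under products, and $\mathcal P^\pi f=\sum_a\pi^a\cdot\mathcal P^af$. By induction, $(\mathcal P^\pi)^i\mathcal R^\pi\in\operatorname{span}B_{m+i}$. Hence the first $t$ terms of the series for $V^\pi$ lie in $\operatorname{span}B_n$ and equal the first $t$ terms for $V^\pi_{B_n}$. Each remaining tail has norm at most $\gamma^t/(1-\gamma)$. This proves both bounds.

For sharpness, take states $x_i^+,x_i^-$ for $0\le i\le n$, together with $\bot_{\pm1}$, and actions $-1,0,1$. At every $x_i^\pm$, action $z\ne0$ pays $z$ forever. For $i<n$, action $0$ moves from $x_i^\pm$ to $x_{i+1}^\pm$ with reward $0$. At $x_n^\pm$, it pays $\pm1$ forever. The only non-singleton block of $B_n$ is $\{x_0^+,x_0^-\}$.

Let $\pi(s)$ be the $m$-th reward obtained by repeating action $0$ from $s$. This policy is constant on the blocks of $B_m$. It plays $0$ at $x_i^\pm$ for $i<t$ and plays $\pm1$ at $x_t^\pm$. Thus $V^\pi(x_0^\pm)=\pm\gamma^t/(1-\gamma)$, which attains the first bound.

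Now add many copies of $x_0^-$. The function $V^\pi_{B_n}$ stays exact on the singleton blocks, and its value on the block of $x_0^+$ tends to $-\gamma^t/(1-\gamma)$. This approaches the second bound. $\square$

## Uniform approximation

Theorem 1 leaves open whether an asynchronous refinement, or features unrelated to bisimulation, could beat the error $\gamma/(1-\gamma)$ that $B_1$ already guarantees.

**Theorem 2.** *For every even $K\ge4$ there is a deterministic MDP with $N=2K+2$ states, seven actions and $|B_1|=6$, with the following property. For every $\gamma$, every representation $\Phi$ with $\dim\Phi<N/2-2$ has a $\Phi$-policy with $\operatorname{err}_\infty(V^\pi,\Phi)\ge\gamma/(1-\gamma)$.*

*Proof.* Let $X=\mathbb Z_K$, let $g_1$ be the cyclic shift, and let $g_2$ exchange $0$ and $1$. Fix a vector $r\in\{\pm1\}^X$ that is *balanced*, meaning that its entries sum to zero. The states are $X\times\{0,1\}$ and $\bot_{\pm1}$.

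One action pays $r(x)$ forever at $(x,j)$. The other six are triples $(c,g,z)$ with $(c,g)\in\{(0,\mathrm{id}),(1,g_1),(1,g_2)\}$ and $z=\pm1$. At $(x,c)$, this action pays $z$ forever. At $(x,1-c)$, it moves to $(gx,c)$ with reward $0$.

Suppose that every $\Phi$-policy has error below $\gamma/(1-\gamma)$. Let $F_j\subseteq\{\pm1\}^X$ consist of the sign patterns on layer $j$ of the nowhere-zero functions in $\Phi$. Zeros of a function can always be removed, without changing its other signs, by adding a small constant.

Approximating the value of the first action shows that $r\in F_0$. Next let $\sigma\in F_c$ come from $f\in\Phi$. The policy $s\mapsto(c,g,\operatorname{sign}f(s))$ is a $\Phi$-policy, and its value at $(x,1-c)$ is $\gamma\sigma(gx)/(1-\gamma)$. An approximation with the assumed error has the same signs on that layer, so $\sigma\circ g\in F_{1-c}$.

It follows that $F_0$ is closed under composition with $g_1$ and $g_2$. These generate the symmetric group, so $F_0$ contains every balanced sign vector.

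Let $y\ne0$ be orthogonal to the restriction of $\Phi$ to layer $0$. If $y$ had at most $K/2$ entries of each sign, some balanced vector would agree with $\operatorname{sign}y$ on the support of $y$. The corresponding function in $\Phi$ would then have positive inner product with $y$. So $y$ has more than $K/2$ positive entries or more than $K/2$ negative entries.

These two conditions split the unit sphere of the orthogonal complement into disjoint open sets, exchanged by $y\mapsto-y$. The complement therefore has dimension at most one, and $\dim\Phi\ge K-1=N/2-2$. $\square$

This argument uses long chains of exact sign identities, and it fails for average error. In fact the example itself is easy on average. Cut the cycle into arcs of length about $\ell$, as in Rokhlin's lemma, with additional cuts after $0$ and $1$. Label $(x,j)$ by $j$ and the values of $r$ from $x$ to the end of its arc. Except at the end of an arc, a label determines the labels of all successors. For $\ell$ much larger than the horizon and $K$ much larger than $\ell$, this partition with $2^{O(\ell)}$ blocks evaluates all of its policies accurately at most states.

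## Mean square approximation

We need two tools. The first extracts from any representation a random policy that, on some set of states, is as complex as the representation is on most states. The second shows that expanding permutations carry such a policy away from any fixed subspace of comparable dimension.

### Random policies with weak correlations

**Lemma 1.** *Let $\Omega$ be a finite set, let $\Phi\subseteq\mathbb R^\Omega$ be a linear space containing $e$, and let $0<\eta<1$. There are sets $L,Z\subseteq\Omega$, an integer $m\ge1$ and a random function $f\in\Phi$ such that:*

1. *$|L|\ge(1-\eta)|\Omega|$ and $\dim\Phi|_L\le2|\Omega|/m$;*
2. *$|Z|>\eta|\Omega|$, and almost surely $f$ is nonzero exactly on $Z$;*
3. *$\sigma=\operatorname{sign}f$ satisfies $\mathbb E\,\sigma\sigma^T\preceq2mI$.*

*Proof.* Fix a basis of $\Phi$ and let $\phi(s)$ be the feature vector of $s$. Put $\operatorname{rk}Y=\dim\operatorname{span}\phi(Y)=\dim\Phi|_Y$.

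For each integer $j\ge0$, choose $L_j\subseteq\Omega$ maximizing $|L_j|-j\operatorname{rk}L_j$. Then $L_0=\Omega$. Also $L_j=\emptyset$ for $j>|\Omega|$, because no $\phi(s)$ is zero. Let $m$ be the least index with $|L_m|<(1-\eta)|\Omega|$, and set $L=L_{m-1}$ and $Z=\Omega\setminus L_m$.

Comparing $L$ with the empty set gives $(m-1)\operatorname{rk}L\le|\Omega|$. Adding $\operatorname{rk}L\le|\Omega|$ proves the first claim.

Let $E$ be the orthogonal complement of $\operatorname{span}\phi(L_m)$, and let $\psi_s$ be the projection of $\phi(s)$ onto $E$. For $Y\subseteq Z$, comparing $L_m$ with $L_m\cup Y$ gives
$$|Y|\le m\,\dim\operatorname{span}\{\psi_s:s\in Y\}.$$
By the Rado–Horn theorem (Horn 1955), a family of vectors satisfying these inequalities splits into $m$ linearly independent subfamilies.

We now adapt Forster's rescaling argument. For operators $0\prec M\preceq I$ on $E$, define
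$$\Gamma(M)=\sum_{s\in Z}\ln\langle\psi_s,M\psi_s\rangle-m\ln\det M .$$
This function is bounded below. To see this, extend each of the $m$ subfamilies to a basis $\mathcal B$ of $E$ by unit vectors. Hadamard's inequality gives $\prod_{b\in\mathcal B}\langle b,Mb\rangle\ge(\det\mathcal B)^2\det M$, and the added vectors contribute factors at most one. Multiplying the $m$ inequalities gives the bound.

Choose $M$ with $\Gamma(M)\le\inf\Gamma+\frac14$, and put $y_s=M^{1/2}\psi_s/\|M^{1/2}\psi_s\|$. For a unit vector $z\in E$, the operator $M'=M^{1/2}(I-\frac12zz^T)M^{1/2}$ is also admissible. Therefore
$$-\tfrac14\le\Gamma(M')-\Gamma(M)=\sum_{s\in Z}\ln\left(1-\tfrac12\langle y_s,z\rangle^2\right)+m\ln2\le-\tfrac12\sum_{s\in Z}\langle y_s,z\rangle^2+m\ln2 .$$
So $\sum_s\langle y_s,z\rangle^2\le2m$ for every unit $z$. Equivalently, the Gram matrix $H$ of the $y_s$ satisfies $H\preceq2mI$.

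Let $\xi$ be a standard Gaussian vector in $E$, and put $f(s)=\langle M^{1/2}\xi,\phi(s)\rangle$. This function vanishes on $L_m$ and has the sign of $\langle\xi,y_s\rangle$ on $Z$, which proves the second claim.

For $s,s'\in Z$, the Gaussian sign identity gives $\mathbb E\,\sigma(s)\sigma(s')=\frac2\pi\arcsin H_{ss'}$. The power series of $\frac2\pi\arcsin$ has nonnegative coefficients summing to one, and no constant term. So this matrix is a convex combination of entrywise powers $H^{\circ i}$ with $i\ge1$. Since $H$ has unit diagonal, the Schur product theorem gives
$$2mI-H^{\circ i}=(2mI-H)\circ H^{\circ(i-1)}\succeq0 .$$
This proves the third claim. $\square$

### Expanding permutations

From now on $X$ is the projective line over $\mathbb F_p$, for an odd prime $p$. We put $K=|X|=p+1$ and fix a balanced $r\in\{\pm1\}^X$. Let
$$g_1(x)=-1/x,\qquad g_2(x)=-1/(x+1).$$
These maps have orders 2 and 3 and come from generators of $\mathrm{PSL}_2(\mathbb Z)$. By Selberg's theorem, the Cayley graphs of $\mathrm{PSL}_2(\mathbb F_p)$ with generators $g_1,g_2,g_2^2$ have a spectral gap bounded below independently of $p$ (Selberg 1965; Lubotzky 1994, Chapter 4).

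Write $U_gu=u\circ g$. Given $\lambda>0$, let $G$ be the multiset of all products of a sufficiently large fixed number of factors from $\{\mathrm{id},g_1,g_2,g_2^2\}$. In every unitary representation of the group, the average over $G$ is then within $\lambda$ of the projection onto invariant vectors. The action on $X$ is 2-transitive, so the matrices invariant under conjugation are spanned by $I$ and $J$. For uniform $g\in G$ and every $K\times K$ matrix $M$, we obtain
$$\|\mathbb E\,U_g-J/K\|_{\rm op}\le\lambda,\qquad \|\mathbb E\,U_gMU_g^T-\overline M\|_F\le\lambda\|M\|_F. \tag{2}$$
Here $\overline M$ replaces the diagonal entries of $M$ by their mean and the off-diagonal entries by theirs. The size of $G$, and the lengths of its elements as words in $g_1,g_2$, are bounded in terms of $\lambda$ alone.

**Lemma 2.** *Let $u\in[-1,1]^X$ be random, with $\mathbb E\,uu^T\preceq\Lambda I$ and $\mathbb E\operatorname{Var}(u)\ge\alpha\ge0$. Let $w_0,\dots,w_{h-1}$ be uniform in $G$, independent of each other and of $u$. Put $v_h=u$ and $v_i=v_{i+1}\circ w_i$, and regard $v=(v_0,\dots,v_{h-1})$ as a function on $X\times\{0,\dots,h-1\}$. For every fixed subset $Y$ of this domain and every fixed subspace $W\subseteq\mathbb R^Y$ of dimension at most $\rho$,*
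$$\mathbb E\operatorname{dist}(v|_Y,W)^2\ge\alpha(|Y|-\rho-h)-\lambda h\left(K+\sqrt{(\rho+h)\Lambda K}\right).$$

*Proof.* Let $\Sigma_{ij}=\mathbb E\,v_iv_j^T$. Each $\Sigma_{ij}$ is an average of copies of $\mathbb E\,uu^T$ with rows and columns permuted. The latter matrix has norm at most $\Lambda$ and trace at most $K$, so $\|\Sigma_{ij}\|_F\le\sqrt{\Lambda K}$.

The permutation $w_i$ is independent of all $v_j$ with $j>i$. Hence (2) gives, for $i<h$ and $i<j<h$,
$$\Sigma_{ii}=\alpha_*I+\beta J+\Delta_{ii},\qquad \Sigma_{ij}=(J/K)\,\Sigma_{i+1,j}+\Delta_{ij},$$
where each error block has Frobenius norm at most $\lambda\sqrt{\Lambda K}$. The coefficient $\alpha_*$ is the mean diagonal entry of $\mathbb E\,uu^T$ minus its mean off-diagonal entry. Thus $\alpha_*=\frac K{K-1}\mathbb E\operatorname{Var}(u)\ge\alpha$.

The diagonal of $\Delta_{ii}$ is $\mathbb E\,U_g-J/K$ applied to the diagonal of $\Sigma_{i+1,i+1}$, whose entries lie in $[0,1]$. Its $\ell_1$ norm is therefore at most $\lambda K$.

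Assemble the blocks and restrict to $Y$. The second moment matrix of $v|_Y$ is $\alpha_*I+\Xi+\Delta$, where
$$\|\Delta\|_F\le\lambda h\sqrt{\Lambda K},\qquad|\operatorname{tr}\Delta|\le\lambda hK,$$
and $\Xi$ is a sum of matrices $\chi y^T$ and $y\chi^T$ in which $\chi$ is the indicator of a layer.

Let $\Pi$ be the orthogonal projection onto the span of $W$ and the $h$ layer indicators. Its rank is at most $\rho+h$, and $\operatorname{tr}((I-\Pi)\Xi)=0$. Therefore
$$\mathbb E\operatorname{dist}(v|_Y,W)^2\ge\alpha_*\operatorname{tr}(I-\Pi)+\operatorname{tr}\Delta-\operatorname{tr}(\Pi\Delta).$$
The result follows from $\operatorname{tr}(\Pi\Delta)\le\sqrt{\rho+h}\,\|\Delta\|_F$. $\square$

### The lower bound

We allow values to be estimated in a space $\Psi$ other than $\Phi$. Call $\Psi$ **$C$-comparable** to $\Phi$ if $\dim\Psi|_L\le C\dim\Phi|_L$ for every set $L$ containing at least half of the states. The main case is $\Psi=\Phi$ and $C=1$. If $\Phi$ has dimension $d\le N/2$ and its feature vectors are in general position, every space of dimension at most $Cd$ is $C$-comparable to it.

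**Theorem 3.** *Let $0<\delta<1$ and $T=3\lceil7/\delta\rceil^3$. For every $\gamma\in(0,1)$ and $C\ge1$, there are deterministic MDPs with arbitrarily many states $N$, rewards in $\{-1,0,1\}$, and a number of actions depending only on $\delta,\gamma,C$, with the following property. For every representation $\Phi$ and every space $\Psi$ that is $C$-comparable to it, some $\Phi$-policy satisfies*
$$\operatorname{mse}(V^\pi,\Psi)\ge\frac{\gamma^{2T}}{(1-\gamma)^2}\left(1-\frac{\dim\Psi}N-\delta\right).$$

*Proof.* Set
$$\eta=1/\lceil7/\delta\rceil,\qquad \ell=3/\eta^2=\eta T,\qquad h=T-\ell,\qquad \kappa=\eta\gamma^{2\ell}/2 .$$
Choose $\lambda\le\frac12$ so small that
$$\lambda\left(1+\sqrt{2T(C+T)/\kappa}\right)\le\eta\gamma^{2\ell}. \tag{3}$$
Take $G$ as in (2), and any $K=p+1\ge1/\eta$.

**The MDP.** The states are $\Omega=X\times\mathbb Z_T$ and the three absorbing states. An action is a triple $(c,w,z)$ with $c\in\mathbb Z_T$, $w=(w_0,\dots,w_{T-2})\in G^{T-1}$ and $z\in\{-1,0,1\}$.

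Relative to $c$, the state $(x,j)$ has *position* $i=(j-c)\bmod T$. Positions $h,\dots,T-1$ form the *window*. The action has the following effect at $(x,j)$:

- If $i$ is in the window and $z\ne0$, it pays $z\,r(x)$ forever.
- Otherwise, if $i<T-1$, it moves to $(w_ix,j+1)$ with reward $0$.
- Otherwise, it pays $0$ forever.

For fixed $c,w$ and any $f\in\Phi$, the policy $\pi(s)=(c,w,\operatorname{sign}f(s))$ is a $\Phi$-policy. Give $(c,w,\pm1)$ the score $\pm f$, give $(c,w,0)$ a positive constant score below every nonzero $|f(s)|$, and give all other actions score $0$.

We choose such a policy at random, with $w$ uniform and independent of $f$. Let $u\in[-1,1]^X$ be the restriction of $(1-\gamma)V^\pi$ to position $h$. It is independent of $w_0,\dots,w_{h-1}$.

**Choosing $c$ and $f$.** Apply Lemma 1 to $\Phi|_\Omega$, obtaining $L,Z,m$, and put $\rho_0=\dim\Phi|_L\ge1$. We claim that $c$ and the law of $f$ can be chosen so that, for some $\Lambda$,
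$$\mathbb E\,uu^T\preceq\Lambda I,\qquad\rho_0\Lambda\le2|\Omega|/\kappa,\qquad\mathbb E\operatorname{Var}(u)\ge(1-2\eta)\gamma^{2\ell}. \tag{4}$$

If $m>\kappa K$, take $f=e$ and any $c$. Then $u=r$, and (4) holds with $\Lambda=K$.

Suppose that $m\le\kappa K$, and take $f$ from Lemma 1. Let $\zeta_i$ be the fraction of states at position $i$ that lie in $Z$. By averaging over $c$, we can fix $c$ with $\mu:=\sum_{i\ge h}\zeta_i\ge\eta\ell$.

For $x_h\in X$, define the path $x_{i+1}=w_ix_i$ through the window. The policy follows this path until it first meets $Z$, and then collects $r\sigma$ forever. If the path misses $Z$, the value is zero. Paths with different starting points are disjoint. So, given $w$, we have $u=D\sigma$ for a matrix $D$ with entries in $[-1,1]$ and at most one nonzero entry in each row and column. It follows that $\mathbb E\,uu^T\preceq2mI$. With $\Lambda=2m$, we get $\rho_0\Lambda\le4|\Omega|\le2|\Omega|/\kappa$.

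Now take $x_h$ uniform, and count the visits of the full path to $Z$. The count has mean $\mu$. By (2), the indicators of visits at positions $i\ne i'$ have covariance at most $\lambda^{|i-i'|}\sqrt{\zeta_i\zeta_{i'}}$. As $\lambda\le\frac12$, the count has variance at most $3\mu$. By Chebyshev's inequality, the path misses $Z$ with probability at most $3/\mu\le\eta$.

When the path meets $Z$, we have $|u(x_h)|\ge\gamma^\ell$. Hence $\mathbb E\|u\|^2/K\ge(1-\eta)\gamma^{2\ell}$. Also $\mathbb E(e^Tu/K)^2\le2m/K\le\eta\gamma^{2\ell}$. Subtracting proves (4).

**The error.** At a position $i<h$, the function $(1-\gamma)V^\pi$ equals $\gamma^{h-i}v_i$, with $v_i$ as in Lemma 2. Let $Y$ be the part of $L$ outside the window, so $|Y|\ge(1-2\eta)|\Omega|$. Let $W$ be obtained from $\Psi|_Y$ by dividing the coordinates at position $i$ by $\gamma^{h-i}$. Then
$$(1-\gamma)^2\operatorname{dist}(V^\pi,\Psi)^2\ge\gamma^{2h}\operatorname{dist}(v|_Y,W)^2 .$$

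Put $\rho=\dim\Psi|_L\ge\dim W$. Since $|L|\ge N/2$, comparability gives $\rho+h\le(C+T)\rho_0$. By (3), (4) and $|\Omega|=KT$, the term subtracted in Lemma 2 is at most $\eta\gamma^{2\ell}|\Omega|$. Using also $\rho\le\dim\Psi$ and $h\le\eta|\Omega|$, we get
$$\begin{aligned}\mathbb E\operatorname{dist}(v|_Y,W)^2&\ge\gamma^{2\ell}\Big[(1-2\eta)\big((1-3\eta)|\Omega|-\dim\Psi\big)-\eta|\Omega|\Big]\\&\ge\gamma^{2\ell}\big[(1-6\eta)|\Omega|-\dim\Psi\big].\end{aligned}$$
Finally, $|\Omega|=N-3$ and $\eta N\ge3$, so $(1-6\eta)|\Omega|\ge(1-\delta)N$. The stated bound holds in expectation, and hence for some $\Phi$-policy. $\square$

The bound is asymptotically sharp. In any MDP, the partition with $d-1$ singletons and one further block has mean square error at most
$$\frac1{(1-\gamma)^2}\left(1-\frac{d-1}N\right)$$
for every policy: store the singleton values and predict zero elsewhere. Since $T$ does not depend on $\gamma$, the factor $\gamma^{2T}$ tends to one as $\gamma\to1$.

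The MDPs of Theorem 3 are simple by the usual standards. Their optimal value is constant on $\Omega$, and each $|B_n|$ is bounded independently of $N$. By Theorem 1, the policies of any $B_m$ can also be evaluated to any fixed accuracy on a later partition whose size is independent of $N$. The dependence on $N$ comes from requiring the two representations to be comparable.

## State-action features

Policy gradient theory usually takes a linear space $\Psi\subseteq\mathbb R^{S\times A}$ for both the scores and the action values (Agarwal et al. 2021). This gives the designer more freedom, since a feature used for one action need not be available for another. A **$\Psi$-policy** chooses the unique maximizer of $\psi(s,\cdot)$ for some $\psi\in\Psi$. The mean square error is now averaged over $S\times A$.

**Theorem 4.** *There is an absolute constant $c_0>0$, and there are five-action MDPs with arbitrarily many states $N$, with the following property. For every $\gamma$, every space $\Psi\subseteq\mathbb R^{S\times A}$ that contains the indicator of each action and has dimension at most $N/5$ has a $\Psi$-policy with*
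$$\operatorname{mse}(Q^\pi,\Psi)\ge c_0\,\gamma^2/(1-\gamma)^2 .$$

*Proof.* Take $G$ as in (2) with $\lambda=1/224$, and let $k$ bound the lengths of its elements as words in $g_1,g_2$. Set $\theta=1/20$ and $\varepsilon=10^{-4}/(k+1)$, and let $K\ge32$.

The states are $X$ and the three absorbing states, so $\dim\Psi\le K/4-1$. At $x\in X$, one action pays $r(x)$ forever. For each $g\in\{g_1,g_2\}$ there are two further actions. Action $(g,-)$ pays $-1$ forever. Action $(g,+)$ has reward $1$, and leads to $gx$ with probability $\theta$ and to $\bot_1$ otherwise. With $v=(1-\gamma)V^\pi$ and $q=(1-\gamma)Q^\pi$,
$$q(x,(g,-))=-1,\qquad q(x,(g,+))=1-\gamma\theta+\gamma\theta\,v(gx). \tag{5}$$

Let $W_g\subseteq\mathbb R^X$ consist of the differences $\psi(\cdot,(g,+))-\psi(\cdot,(g,-))$ for $\psi\in\Psi$. This space contains $e$. Let $F$ consist of $r$ and the signs of all nowhere-zero functions in $W_{g_1}\cup W_{g_2}$.

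For each $\sigma\in F$, some $\Psi$-policy has $|v-\sigma|\le2\theta$ on $X$. For $\sigma=r$, use the first action everywhere. If $\sigma$ comes from $\psi$ through $W_g$, add the same large constant to the scores of $(g,+)$ and $(g,-)$, and break ties at the absorbing states with a small bias. The resulting policy plays $(g,\sigma(x))$, and (5) gives the estimate.

Suppose that every $\Psi$-policy has $\operatorname{dist}(q,\Psi)^2\le\frac12\varepsilon\gamma^2\theta^2K$. Take differences in (5). For each $\sigma\in F$ with its policy, and each $g\in\{g_1,g_2\}$, we obtain $f\in W_g$ with $\|v\circ g-f\|^2\le\varepsilon K$. This has two consequences:

- $\operatorname{dist}(\sigma\circ g,W_g)\le(2\theta+\sqrt\varepsilon)\sqrt K$.
- $\sigma\circ g$ differs from a member of $F$ in at most $4\varepsilon K$ coordinates. Indeed, each $x$ with $f(x)\sigma(gx)\le0$ contributes at least $\frac14$ to the squared error, and zeros of $f$ can be removed by adding a small constant.

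Let $w\in G$ and $W=W_{g_1}$. Apply the second consequence along the letters of $wg_1$, and then the first with $g=g_1$. Since $g_1^2=\mathrm{id}$, every $\sigma\in F$ satisfies
$$\operatorname{dist}(\sigma\circ w,W)\le\left(4\sqrt{(k+1)\varepsilon}+2\theta+\sqrt\varepsilon\right)\sqrt K\le0.15\sqrt K. \tag{6}$$
The same bound holds for $\sigma=\operatorname{sign}f$ with any $f\in W$, because this vector is the average of two members of $F$.

Now apply Lemma 1 to $W$ with $\eta=\frac12$, and put $\rho=\dim W|_L\ge1$. If $m\le K/8$, let $u$ be the random sign vector of that lemma and let $\Lambda=2m$. Otherwise let $u=r$ and $\Lambda=K$. In both cases $\mathbb E\,uu^T\preceq\Lambda I$, $\mathbb E\operatorname{Var}(u)\ge\frac14$ and $\rho\Lambda\le16K$. Lemma 2 with $h=1$ and $Y=L$ gives
$$\mathbb E\operatorname{dist}(u\circ w,W)^2\ge\frac14\left(\frac K2-\frac K4\right)-\lambda\left(1+\sqrt{32}\right)K\ge\frac K{32}.$$
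This contradicts (6), since $0.15^2<1/32$. There are $5N\le10K$ state-action pairs, so we may take $c_0=\varepsilon\theta^2/20$. $\square$

## Conclusion and future work

A bisimulation partition is guaranteed to evaluate the policies of earlier partitions, with an error that decays in the number of intervening refinements. This guarantee does not extend to its own policies. In the worst case, no linear representation of sublinear dimension can supply the missing guarantee. At long horizons, and with enough actions, the best worst-case mean square error is that of a partial lookup table.

Our bounds concern the worst policy that a representation can express. They do not rule out accuracy along the policies visited by a particular algorithm, which is all that some analyses need (Agarwal et al. 2021). It remains open whether Theorem 4 holds with two actions or without bias terms. It would also be useful to know which dynamics admit small self-evaluating representations on average. The cycle of Theorem 2 does and our expanders do not, which suggests a connection with how cheaply the transition graph can be cut into bounded pieces.

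## References

Agarwal, A.; Kakade, S. M.; Lee, J. D.; and Mahajan, G. 2021. On the theory of policy gradient methods: Optimality, approximation, and distribution shift. *Journal of Machine Learning Research* 22.

Barthe, F. 1998. On a reverse form of the Brascamp–Lieb inequality. *Inventiones Mathematicae* 134.

Bellemare, M. G., et al. 2019. A geometric perspective on optimal representations for reinforcement learning. In *Advances in Neural Information Processing Systems*.

Chen, J., and Jiang, N. 2019. Information-theoretic considerations in batch reinforcement learning. In *International Conference on Machine Learning*. arXiv:1905.00360.

Ferns, N.; Panangaden, P.; and Precup, D. 2004. Metrics for finite Markov decision processes. In *Uncertainty in Artificial Intelligence*.

Forster, J. 2002. A linear lower bound on the unbounded error probabilistic communication complexity. *Journal of Computer and System Sciences* 65.

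Harrow, A. W. 2008. Quantum expanders from any classical Cayley graph expander. *Quantum Information and Computation* 8.

Horn, A. 1955. A characterization of unions of linearly independent sets. *Journal of the London Mathematical Society* 30.

Hutter, M. 2014. Extreme state aggregation beyond MDPs. In *Algorithmic Learning Theory*. arXiv:1407.3341.

Lubotzky, A. 1994. *Discrete Groups, Expanding Graphs and Invariant Measures*. Birkhäuser.

Lubotzky, A., and Zelmanov, E. 2008. Dimension expanders. *Journal of Algebra* 319.

Ruan, S. S.; Comanici, G.; Panangaden, P.; and Precup, D. 2015. Representation discovery for MDPs using bisimulation metrics. In *AAAI Conference on Artificial Intelligence*.

Selberg, A. 1965. On the estimation of Fourier coefficients of modular forms. *Proceedings of Symposia in Pure Mathematics* 8.

Zanette, A.; Wainwright, M. J.; and Brunskill, E. 2021. Provable benefits of actor-critic methods for offline reinforcement learning. In *Advances in Neural Information Processing Systems*.
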